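\documentclass[]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bit}[1]{\mathtt{#1}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\simby}{\sqsubseteq}
\newcommand{\bis}{\mathrel{\underline{\leftrightarrow}}}
\newcommand{\nil}{\mathbf{nil}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\none}{\mathit{none}}
\newcommand{\NEI}{\texttt{DFA-NEI}}
\newcommand{\Get}{\mathsf{Get}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\pair}{\mathit{pair}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{Bisimilarity Is the Only Modal Congruence\\ Decidable in Near-Linear Deterministic Time}
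\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove unconditional lower bounds for whole classes of equivalences on finite transition systems of size $n$. Take any equivalence that is strictly coarser than bisimilarity and is a congruence for parallel composition and relational renaming. If it implies simulation equivalence, then no deterministic word RAM decides it in time $O(n^{2-\epsilon})$. Suppose that it does not, but that it is \emph{modal}, that is, characterised by a non-empty fragment of Hennessy--Milner logic closed under subformulas and diamond prefixes. Then it is PSPACE-hard, and no deterministic word RAM decides it in time $O(n^{3/2-\epsilon})$. Hence bisimilarity is the only modal congruence with a near-linear deterministic algorithm and, unless $\mathrm{P}=\mathrm{PSPACE}$, the only one with a truly subquadratic deterministic algorithm.
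\end{abstract}

\section{Introduction}
There are many ways to say that two transition systems have the same behaviour. The linear time -- branching time spectrum \cite{Glabbeek} orders them, from bisimilarity, via the simulation and decorated trace equivalences, down to trace equivalence. For systems of size $n$ over a fixed alphabet, bisimilarity can be decided in time $O(n\log n)$ \cite{PT}, and simulation and ready simulation in time $O(n^2)$ \cite{BP,HHK}. Trace and failures equivalence are PSPACE-complete \cite{KS}.

A coarser equivalence allows smaller quotients, and if it is a congruence, then the components of a system can be reduced one by one. It is therefore natural to ask whether there is a reasonable congruence, possibly one not yet defined, that identifies more than bisimilarity and is equally cheap.

Earlier work does not settle this. Ku\v{c}era and Mayr reduce bisimilarity to simulation \cite{KM}. Sawa and Jan\v{c}ar show that every relation between bisimilarity and trace inclusion is P-hard \cite{SJ}, which does not distinguish bisimilarity from the others. For context-free processes, Groote and H\"uttel prove undecidability of the named equivalences other than bisimilarity \cite{GH}. Our starting point is the theorem of Groote and Martens that simulation cannot be decided in time $O(n^{2-\epsilon})$ if the Strong Exponential Time Hypothesis holds \cite{GM}. They leave open how far such bounds extend in process theory. Moreover, recent preprints announce that this hypothesis is false \cite{Claude,OpenAI}, so that even the separation of simulation from bisimilarity needs another foundation.

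In this paper we answer the question without any complexity hypothesis. A \emph{congruence} is an equivalence that contains bisimilarity and is preserved by parallel composition and relational renaming. It is \emph{modal} if it is characterised by a non-empty fragment of Hennessy--Milner logic that is closed under subformulas and under $\varphi\mapsto\dia{a}\varphi$. The familiar congruences of the spectrum are modal. All actions are treated as visible. For deterministic word RAMs, systems with three action labels and every $\epsilon>0$, we show the following.
\begin{itemize}
\item No congruence that implies simulation equivalence, other than bisimilarity, can be decided in time $O(n^{2-\epsilon})$. As simulation equivalence shows, the exponent $2$ cannot be raised.
\item Every modal congruence that does not imply simulation equivalence is PSPACE-hard and cannot be decided in time $O(n^{3/2-\epsilon})$.
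\end{itemize}
Thus, among the modal congruences, bisimilarity is characterised by its complexity.

The difficulty is that we know almost nothing about the congruence, except that it identifies some pair of processes. From that single pair we obtain a linear-time reduction. In the first case it is a reduction from the simulation preorder (Section~\ref{sec:fine}). In the second case it is a reduction from the intersection problem \NEI{} for deterministic automata (Section~\ref{sec:coarse}). Placing an identified pair in tailored contexts is also the method by which Valmari classifies linear-time congruences \cite{Valmari}.

We first prove unconditional bounds for the two source problems (Sections~\ref{sec:nei} and~\ref{sec:sim}). The use of hierarchy theorems for polynomial lower bounds on games goes back to Adachi, Iwata and Kasai \cite{AIK}; see also \cite{Berkholz}. On multitape Turing machines, near-quadratic bounds are known for linear space \cite{Williams}, for \NEI{} \cite{Wehar} and for pushdown reachability \cite{BM}. That model does not suffice here, because the fast algorithms for bisimilarity use random access. To handle random access we adapt the cyclic circuits of Heath, Kolesnikov and Ostrovsky \cite{HKO,Heath}, and the register technique of Cook and Mertz \cite{CM} on which \cite{Williams} is based.

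\section{DFA-NEI has superlinear complexity}\label{sec:nei}
In this section we fix the machine model, bring computations into a normal form, and prove the lower bound for \NEI{}.

An \emph{algorithm} is a deterministic word RAM. Its words have $O(\log t)$ bits, where $t$ is the time bound, and each instruction is computable in time polynomial in the word length. Such machines and logarithmic-cost RAMs simulate each other with polylogarithmic overhead (cf.\ \cite{GS}). So the hierarchy theorem of Cook and Reckhow gives the following.

\begin{theorem}[\cite{CR}]\label{thm:hier}
For every $0<\delta<1$ there is a language $L_\delta$ that is decidable in time $2^{\nu}\poly(\nu)$ on inputs of length $\nu$, but not in time $2^{(1-\delta)\nu}\poly(\nu)$.
\end{theorem}

The next lemma replaces the memory by earlier snapshots of the processor, each of which is consulted at most once. The idea is from \cite{Heath}.

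\begin{lemma}\label{lem:run}
From an input of length $\nu$ one can compute in time $\poly(\nu)$ a multiple $m=\nu+O(\log\nu)$ of $6$, a width $w$, a string $\sigma_0\in\{0,1\}^w$, and Boolean circuits $\mathit{req}$ and $\mathit{next}$, such that the \emph{requests} $a_i$ and \emph{snapshots} $\sigma_i$ given by
\[
a_i=\mathit{req}(\sigma_i),\qquad \sigma_{i+1}=\mathit{next}(\sigma_i,\sigma_{a_i}),\qquad \sigma_{\none}=0^w
\]
have the following properties:
\begin{itemize}
\item each $a_i$ is either $\none$ or a number smaller than $i$,
\item no number is requested twice, and
\item for $i\ge 2^m-1$ we have $a_i=\none$, and the first bit of $\sigma_i$ is $1$ iff the input is in $L_\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Represent the memory of the algorithm for $L_\delta$ by a binary trie whose depth is the word length. A leaf holds a word, and an absent subtree stands for zeros. A snapshot contains the step number, the input, the program counter and registers, a pointer to the root, a buffer for one path of the trie, and a field for one node. A pointer to a node is the number of the snapshot that has the node in this field.

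To read or write an address, we request the nodes on its path one by one and put them in the buffer, creating those that are absent. We carry out the operation in the buffer. Then we emit fresh copies of all nodes of the path, one per step and from the leaf upwards, adjusting the pointers. The old copies are no longer in the trie, so they are never requested again.

We start by writing the input to memory and stay idle after the algorithm halts. An instruction takes $\poly(\nu)$ steps, so a suitable $m$ exists.
\end{proof}

\begin{lemma}\label{lem:space}
A Turing machine decides $L_\delta$ in space $2^{2\nu/3}\poly(\nu)$.
\end{lemma}
\begin{proof}
Let $s=2^{m/3}$. Divide $\sigma_1,\dots,\sigma_{s^3}$ into $s$ \emph{blocks}, each consisting of $s$ \emph{segments} of $s$ snapshots. Let $\FF$ be a prime field with $(s+1)w+1<|\FF|=O(sw)$. We use two global registers, each holding a vector in $\FF^{s^2w}$.

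We construct a procedure $\Get(i)$ that returns $\sigma_i$ and restores both registers, whatever they contain. The case $i=0$ is immediate. Fix a block, and assume that $\Get$ is available for all indices before it. For $0\le k\le s$, let $v_k\in\{0,1\}^{s^2w}$ consist of the first $k$ segments of the block, followed by zeros.

\emph{A polynomial for one segment.} Let $\sigma_{e+1},\dots,\sigma_{e+s}$ be segment $k+1$. A \emph{transcript} $\theta$ is a list $\gamma,\gamma_e,\dots,\gamma_{e+s-1}$ of $w$-bit strings. It determines $\sigma'_e=\gamma$ and $\sigma'_{i+1}=\mathit{next}(\sigma'_i,\gamma_i)$ for $e\le i<e+s$. It \emph{claims} that $\sigma_e=\gamma$, and that $\sigma_a=\gamma_i$ whenever $\mathit{req}(\sigma'_i)$ is a number $a$. We discard $\theta$ in each of these cases:
\begin{itemize}
\item for some $e\le i<e+s$, $\mathit{req}(\sigma'_i)$ is a number $\ge i$, or it is $\none$ while $\gamma_i\ne0^w$;
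\item a value claimed for an index $a>e$ differs from $\sigma'_a$;
\item a claim about an index before the block is false.
\end{itemize}
The other claims concern the first $k$ segments of the block. Each bit of such a claim refers to a coordinate $y_j$ of a vector $y\in\FF^{s^2w}$. Take the factor $y_j$ if the claimed bit is $1$, and $1-y_j$ otherwise, and let $g_\theta(y)$ be the product of these factors. Let $u_\theta$ be the vector with $\sigma'_{e+1},\dots,\sigma'_{e+s}$ in the place of segment $k+1$ and zeros elsewhere. Put
\[
f_k(y)=y+\sum_{\theta\text{ not discarded}} g_\theta(y)\,u_\theta .
\]
The true transcript is not discarded and has $g_\theta(v_k)=1$. Conversely, by induction on $i$, a transcript that is not discarded and has $g_\theta(v_k)\neq0$ is the true one. Hence $f_k(v_k)=v_{k+1}$.

If $y$ is in a register, a coordinate of $f_k(y)$ can be computed by enumerating the transcripts. This uses $s\cdot\poly(m)$ local bits, and calls $\Get$ only for indices before the block.

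\emph{Adding $v_k$ to a register.} We follow \cite{CM}. The sum $\sum_{\xi\in\FF\setminus\{0\}}\xi^d$ is $-1$ for $d=0$, and it is $0$ for $0<d<|\FF|-1$. As $f_k$ has degree at most $(s+1)w$, every vector $\rho$ satisfies
\begin{equation}\label{eq:cm}
\sum_{\xi\in\FF\setminus\{0\}} f_k(\xi\rho+v_k)=-v_{k+1}.
\end{equation}
Let $R,R'$ be the registers in either order. The procedure $\Add(k,\lambda,R,R')$ does nothing if $k=0$. Otherwise it executes, for each $\xi\in\FF\setminus\{0\}$,
\begin{gather*}
R':=\xi R';\qquad \Add(k-1,1,R',R);\qquad R:=R-\lambda f_{k-1}(R');\\
\Add(k-1,-1,R',R);\qquad R':=\xi^{-1}R'.
\end{gather*}
The assignments are done coordinate by coordinate. By \eqref{eq:cm} and induction on $k$, the procedure adds $\lambda v_k$ to $R$ and restores $R'$.

For $i$ in the block, $\Get(i)$ saves the $w$ coordinates of $R$ that belong to $\sigma_i$ and calls $\Add(s,1,R,R')$. It obtains $\sigma_i$ as the change in these coordinates, and then calls $\Add(s,-1,R,R')$.

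\emph{Space.} For each block the stack holds at most one frame of $\Get$, at most $s+1$ frames of $\Add$, and one evaluation of a polynomial. These take $s\cdot\poly(m)$ bits together. There are $s$ blocks, and the registers take $s^2\poly(m)$ bits. So $\Get(2^m)$ runs in space $s^2\poly(m)$.
\end{proof}

\begin{definition}
An instance of \NEI{} is a list of complete deterministic finite automata (DFAs) over $\{\bit0,\bit1\}$. Its size $n$ is the total number of states. The question is whether some word is accepted by all of them.
\end{definition}

This problem is PSPACE-complete \cite{Kozen}. We use a version of that reduction with one small automaton per tape cell; compare \cite{Wehar}.

\begin{theorem}\label{thm:nei}
For no $\epsilon>0$ can \NEI{} be decided in time $O(n^{3/2-\epsilon})$.
\end{theorem}
\begin{proof}
We may assume $\epsilon<1/2$. Put $\delta=2\epsilon/3$. By Lemma~\ref{lem:space}, $L_\delta$ is decided by a deterministic machine with a single binary tape of $\mu=2^{2\nu/3}\poly(\nu)$ cells. Describe a computation by one record per step. A record consists of the head position in binary, the bit read and the bit written.

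One DFA remembers the control state and the head position. It checks that each record has the right position and, given the bit read, the right written bit. It accepts at the end of a record if the control state is accepting. This takes $O(\mu\log\mu)$ states.

For each cell, another DFA remembers the contents of that cell, starting from its initial contents. If a record carries its position, it checks the bit read and stores the bit written. It accepts as long as no check has failed. This takes $O(\log\mu)$ states.

The automata have a common word iff the machine accepts, and they can be constructed in time $\mu\cdot\poly(\nu)$. An $O(n^{3/2-\epsilon})$ algorithm would therefore decide $L_\delta$ in time $2^{(1-\delta)\nu}\poly(\nu)$, contradicting Theorem~\ref{thm:hier}.
\end{proof}

\section{Simulation has quadratic complexity}\label{sec:sim}
In this section we encode $2^m$ computation steps in a simulation question about two systems of size roughly $2^{m/2}$. We fix a countably infinite set $\Act$ of actions that contains $\bit0$, $\bit1$ and $c$.

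\begin{definition}
A \emph{process} consists of a finite set of states, a finite set of transitions $s\step{a}s'$ with $a\in\Act$, and an initial state. Its \emph{size} is the number of states plus the number of transitions.

A relation $R$ on states is a \emph{simulation} if for all $(s,t)\in R$ and $s\step{a}s'$ there is a transition $t\step{a}t'$ with $(s',t')\in R$. It is a \emph{bisimulation} if $R^{-1}$ is a simulation too.
\end{definition}

We identify a process with its initial state. We write $\simby$ for the largest simulation, $\simeq$ for simulation equivalence ${\simby}\cap{\sqsupseteq}$, and $\bis$ for the largest bisimulation.

As an intermediate model we use \emph{alternating programs}. Such a program acts on a vector $x\in\{0,1\}^m$ that is initially zero. Each line $z$ accepts, rejects, or has two successor lines $z_0,z_1$. A line with successors does one of the following:
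\begin{itemize}
\item it flips a specified bit of $x$, and $z_0=z_1$;
\item it tests a specified bit of $x$, and continues at $z_\beta$ if that bit is $\beta$;
\item it chooses a successor existentially;
\item it chooses a successor universally.
\end{itemize}
The program accepts if it has a finite accepting computation tree.

\begin{lemma}\label{lem:program}
From an input of length $\nu$ one can compute in time $\poly(\nu)$ an alternating program on $m$ bits, with $m$ as in Lemma~\ref{lem:run}, that accepts iff the input is in $L_\delta$.
\end{lemma}
\begin{proof}
The program has no room for both $i$ and $a_i$. We therefore turn $i$ into $a_i$ one bit at a time, along a route that belongs to step $i$ alone and does not depend on later steps. This is a version of the dynamic routing in \cite{HKO,Heath}. We identify $m$-bit strings with numbers, most significant bit first.

\emph{Routes.} For a string $u$ of length $1\le\ell\le m$, let $\Lambda_u$ be the increasing list of the steps $i$ whose request is a number starting with $u$. For the empty string, take the list of all $i<2^m$. As no number is requested twice, $|\Lambda_u|\le2^{m-\ell}$.

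If $i$ has rank $r$ in $\Lambda_u$, counted from $0$, let $h_\ell(i)$ be $u$ followed by $r$ written in $m-\ell$ bits. Each $h_\ell$ is injective, $h_0(i)=i$ and $h_m(i)=a_i$. For a step with $a_i\ne\none$, $\ell<m$ and $0\le k\le m-\ell$, let $h_{\ell,k}(i)$ be $h_\ell(i)$ with its last $k$ bits replaced by those of $h_{\ell+1}(i)$. Then $h_{\ell,0}(i)=h_\ell(i)$ and $h_{\ell,m-\ell}(i)=h_{\ell+1}(i)$.

Suppose that $i<j$ and that $a_i$ and $a_j$ have the same $(\ell+1)$-st bit $\beta$. Then $h_{\ell,k}(i)\ne h_{\ell,k}(j)$. Indeed, equality would put both steps in the same list $\Lambda_u$ with $|u|=\ell$, and in its sublist $\Lambda_{u\beta}$, and would give
\[
0<h_{\ell+1}(j)-h_{\ell+1}(i)\le h_\ell(j)-h_\ell(i)<2^k .
\]
This is impossible if $h_{\ell+1}(i)$ and $h_{\ell+1}(j)$ have the same last $k$ bits.

\emph{Cells.} A \emph{cell} consists of one of $\poly(m)$ types and a position $x\in\{0,1\}^m$. Each step $i<2^m$ gives \emph{intended values} to the following cells, as far as their positions are defined for $i$.
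\begin{itemize}
\item $S(i)$ has value $\sigma_i$.
\item $Q_\ell(h_\ell(i))$ has value $a_i$.
\item For $\ell<m$ and $i\in\Lambda_u$ with $|u|=\ell$, the value of $C_\ell(h_\ell(i))$ consists of the number of steps before $i$ in $\Lambda_{u0}$ and the number of steps before $i$ in $\Lambda_{u1}$.
\item $P_{\ell,k,\beta}(h_{\ell,k}(i))$, where $\beta$ is the $(\ell+1)$-st bit of $a_i$, has value $(a_i,h_{\ell+1}(i))$.
\end{itemize}
The \emph{route} of a step with $a_i\neq\none$ runs through its $Q$- and $P$-cells from $Q_0(i)$ to $Q_m(a_i)$. Between $Q_\ell$ and $Q_{\ell+1}$ it visits $P_{\ell,0,\beta},\dots,P_{\ell,m-\ell,\beta}$. Every cell on this route has a \emph{twin}, of a separate type and at the same position, with intended value $\sigma_{a_i}$. No other cell has an intended value.

By the previous paragraph, routes are disjoint, so no cell gets two values. The next cell on a route is determined by the current cell and its value, and their positions differ in at most one bit.

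\emph{Rules.} The intended values can be computed by $\poly(m)$ \emph{rules}. A rule computes a cell of a given type at position $x$ from at most three source cells. Each source has a given type, and its position is $x$, or $x$ with a given bit flipped, or $x-1$ modulo $2^m$. A circuit of size $\poly(m)$ takes $x$ and the source values, decides whether the rule applies, and gives the result. The rules are these.
\begin{enumerate}
\item $S(0)$ is $\sigma_0$. For $x>0$, $S(x)$ is computed from $S(x-1)$ alone if that snapshot requests $\none$, and otherwise from $S(x-1)$ and the twin of $Q_0(x-1)$. The cell $Q_0(x)$ is computed from $S(x)$.
\item $C_\ell(x)$ is $(0,0)$, with source $Q_\ell(x)$, if the last $m-\ell$ bits of $x$ are zero. Otherwise it has sources $Q_\ell(x)$, $Q_\ell(x-1)$ and $C_\ell(x-1)$, and is obtained by adding the request in $Q_\ell(x-1)$, if any, to the counts in $C_\ell(x-1)$.
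\item A cell on a route is computed from its predecessor. When the predecessor is $Q_\ell(x)$, we also use $C_\ell(x)$, which yields $h_{\ell+1}$. There is one rule for each candidate predecessor. It applies iff the value of that candidate designates the target as the next cell.
\item The twin of $Q_m(x)$ has sources $Q_m(x)$ and $S(x)$, and copies the latter. The twin of any other cell has as sources that cell and the twin of a candidate next cell. It copies the latter, provided the value of the former designates this candidate.
\end{enumerate}
If all sources of a rule have intended values and the rule applies to them, then its target has an intended value, and the rule produces it. Conversely, every intended value is obtained by finitely many rule applications. This follows by induction on $i$. From $S(i)$ and the cells of earlier steps we obtain the route of $i$ and its $C$-cells. As $a_i<i$, we then obtain the twins in reverse order, and finally $S(i+1)$.

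\emph{The program.} The program verifies claims of the form ``the cell of a given type at position $x$ has an intended value, and its $j$-th bit is $\beta$''. It chooses a rule existentially. It then verifies universally that every source has an intended value (by guessing and verifying its first bit), that the rule applies, and that output $j$ of the circuit is $\beta$.

We take circuits with NAND gates. To verify that a gate is $1$, the program chooses an input and verifies that it is $0$. To verify that a gate is $0$, it verifies that both inputs are $1$. Constants and bits of $x$ are checked directly. For a bit of a source value, it changes $x$ into the position of that source and verifies the corresponding claim. This change takes $O(m)$ tests and flips.

Apart from $x$, only $\poly(m)$ situations have to be distinguished, and these are the lines of the program. By induction on accepting trees, only true claims are accepted. By induction on rule applications, all true claims are accepted. The program starts by setting $x$ to $2^m-1$, and verifies that the first bit of $S(x)$ is $1$.
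\end{proof}

\begin{theorem}\label{thm:sim}
For no $\epsilon>0$ can $A\simby B$ be decided in time $O(n^{2-\epsilon})$ for processes $A,B$ over $\{\bit0,\bit1\}$ of total size $n$.
\end{theorem}
\begin{proof}
Assume $\epsilon<1$, put $\delta=\epsilon/2$, and take the program of Lemma~\ref{lem:program}. Split $x$ into halves $y$ and $y'$. The process $A$ has states $(z,y)$ and the process $B$ has states $(z,y')$, where $z$ is a line. They start at the first line with all bits zero. In addition, $B$ has a state $\top$ with a $\bit0$-loop and a $\bit1$-loop, which simulates every state of $A$. At a test, call $\beta$ \emph{allowed} if it is the value of the tested bit. At other lines both values are allowed.
\begin{itemize}
\item At a rejecting line there are no transitions. At an accepting line, $(z,y)$ has a $\bit0$-loop and $(z,y')$ has no transitions.
\item At a flip, an existential choice or a test of $y$, there is a transition $(z,y)\step{\beta}(z_\beta,y)$ for each allowed $\beta$, and a transition $(z,y')\step{\beta}(z_\beta,y')$ for both values of $\beta$. A flip is carried out in the half that contains the bit.
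\item At a universal choice or a test of $y'$, we use auxiliary states. In $A$ we put $(z,y)\step{\bit0}(z,y,*)\step{\beta}(z_\beta,y)$ for both values of $\beta$. In $B$ we put $(z,y')\step{\bit0}(z,y',\beta)\step{\beta}(z_\beta,y')$ and $(z,y',\beta)\step{1-\beta}\top$ for each allowed $\beta$.
\end{itemize}
The complement of $\simby$ is defined inductively: $s\not\simby t$ if there is a transition $s\step{a}s'$ such that $s'\not\simby t'$ for all $t\step{a}t'$. For the pair $(z,y),(z,y')$, this condition holds at accepting lines and fails at rejecting lines. In the second case above it asks for non-similarity after some allowed $\beta$, and in the third case after every allowed $\beta$. This is the inductive definition of acceptance. So the program accepts iff $A\not\simby B$.

Both processes can be constructed in time $2^{m/2}\poly(m)$. An $O(n^{2-\epsilon})$ algorithm would decide $L_\delta$ in time $2^{(1-\delta)\nu}\poly(\nu)$, contradicting Theorem~\ref{thm:hier}.
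\end{proof}

\section{Congruences between bisimilarity and simulation are as hard as simulation}\label{sec:fine}
We now turn to arbitrary congruences. We write $\nil$ for the process without transitions, $a.p$ for action prefix and $p+q$ for choice. The \emph{parallel composition} $p\parallel_\Gamma q$ synchronises the actions in the finite set $\Gamma$ and interleaves the others. \emph{Relational renaming} by a finite relation on $\Act$ replaces each $a$-transition by a $b$-transition for every $b$ related to $a$. It leaves actions outside the domain of the relation unchanged.

\begin{definition}
A \emph{precongruence} is a preorder on processes that contains $\bis$ and is preserved by parallel composition and relational renaming. A \emph{congruence} is a symmetric precongruence.
\end{definition}

We use these operators only through the following contexts.

\begin{definition}
A \emph{controller} $K$ is a process with labels of the form $\alpha/b$, where $\alpha\in\Act\cup\{\varepsilon\}$ and $b\in\Act$. For a process $p$, the process $K[p]$ has pairs of states as its states and starts in the pair of initial states. Its transitions are
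\begin{itemize}
\item $(k,r)\step{b}(k',r)$ whenever $k\step{\varepsilon/b}k'$, and
\item $(k,r)\step{b}(k',r')$ whenever $k\step{a/b}k'$ and $r\step{a}r'$.
\end{itemize}
\end{definition}

If a precongruence relates $p$ to $q$, then it relates $K[p]$ to $K[q]$. To see this, regard the labels of $K$ as fresh actions. Rename each action $a$ of $p$ and $q$ to itself and to all labels $a/b$ of $K$. Compose with $K$, synchronising on the original actions and on all labels $a/b$ with $a\neq\varepsilon$. Finally, rename $\alpha/b$ to $b$.

We regard a process $X$ as a controller by reading $b$ as $\varepsilon/b$, so that $X[r]\bis X$. The controller $I$ has one state, with a loop $a/a$ for each action under consideration, so that $I[r]\bis r$. The controller $X+\sum_a(a/a).I$ shows that congruences are preserved by choice.

The formulas of Hennessy--Milner logic are built from $\true$, $\neg$, $\wedge$ and $\dia{a}$, where $r\models\dia{a}\varphi$ iff $r'\models\varphi$ for some $r\step{a}r'$. If $p$ and $q$ are not bisimilar, then some formula holds in $p$ and fails in $q$. If $p\not\simby q$, there is such a formula without negation \cite{HM,Glabbeek}. We let $\dia{\varepsilon}\varphi$ stand for $\varphi$.

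A controller can detect that its argument has a transition, but not that it lacks one. The next construction takes the place of negation, and it is here that an instance of the simulation problem enters.

Fix a finite alphabet $\Sigma$ with $c\notin\Sigma$. For a process $A$ over $\Sigma$, let $A^\bot$ be $A$ with a new state $\bot$ and transitions $s\step{a}\bot$ for all $a\in\Sigma$ and all states $s$, including $\bot$. For processes $Y$ and $N$, let $A\dia{Y,N}$ be $A^\bot$ with the further transitions
\[
s\step{c}Y\quad\text{for each state $s$ of $A$},\qquad\qquad \bot\step{c}N .
\]

\begin{lemma}\label{lem:swap}
Let $A,B$ be processes over $\Sigma$, and let $Y,N$ be processes.
\begin{enumerate}
\item If $A\simby B$, then for each controller $K$ there is a controller $K^*$ such that for all $r$
\[
K[r]\bis Y\ \Rightarrow\ K^*[r]\bis B\dia{Y,N},\qquad
K[r]\bis N\ \Rightarrow\ K^*[r]\bis A\dia{Y,N}.
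\]
\item If $A\not\simby B$ and $Y\not\simby N$, then $A\dia{Y,N}\not\simby B\dia{Y,N}$. The same holds with trace inclusion in place of $\simby$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $R$ consist of the pairs $(s,t)$ of states of $A$ and $B$ with $s\simby t$, and of all pairs $(\bot,t)$ with $t$ in $B^\bot$. This is a bisimulation between $A^\bot$ and $B^\bot$. A transition of $A$ is matched because $s\simby t$. A transition $s\step{a}\bot$ is matched by $t\step{a}\bot$. Every transition $t\step{a}t'$ is matched by $s\step{a}\bot$.

The controller $K^*$ has a state for each pair in $R$ and starts in the pair of initial states. It has a transition $(s,t)\step{\varepsilon/a}(s',t')$ whenever $s\step{a}s'$ in $A^\bot$, $t\step{a}t'$ in $B^\bot$ and $(s',t')\in R$. Furthermore, each $(s,t)$ has one transition labelled $\varepsilon/c$, which leads to
\[
Y\ \text{ if } s\ne\bot,\qquad K\ \text{ if } s=\bot\ne t,\qquad N\ \text{ if } s=t=\bot .
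\]
Suppose $K[r]\bis Y$. Then the $c$-successor of $((s,t),r)$ is bisimilar to $Y$ if $t\ne\bot$, and to $N$ otherwise. So relating $((s,t),r)$ to $t$, together with $\bis$, gives a bisimulation between $K^*[r]$ and $B\dia{Y,N}$. If $K[r]\bis N$, the $c$-successor is bisimilar to $Y$ if $s\ne\bot$, and to $N$ otherwise. Then we relate $((s,t),r)$ to $s$.

(2) As $Y\not\simby N$, no state of $A$ in $A\dia{Y,N}$ is simulated by the state $\bot$ of $B\dia{Y,N}$. A simulation between these two processes therefore restricts to one between $A$ and $B$. For traces, let $u$ be a trace of $A$ but not of $B$, and $v$ a trace of $Y$ but not of $N$. Then $ucv$ is a trace of $A\dia{Y,N}$ but not of $B\dia{Y,N}$.
\end{proof}

Given $A$ and $B$, put $Y_0=c.\nil$ and $N_0=\nil$, and define
\begin{align*}
Y'_j&=c.Y_j+c.N_j, & Y_{j+1}&=A\dia{Y'_j,N'_j},\\
N'_j&=c.N_j, & N_{j+1}&=B\dia{Y'_j,N'_j}.
\end{align*}
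The left column follows the pattern of the examples that separate the nested simulations \cite{GV}. For fixed $k$, the processes $Y_k$ and $N_k$ can be constructed from $A$ and $B$ in linear time.

We stratify the logic accordingly. Let $\Phi_0=\{\true\}$, and let $\Phi_{j+1}$ consist of the formulas
\[
\neg\bigl(\dia{\alpha_1}\varphi_1\vee\dots\vee\dia{\alpha_l}\varphi_l\bigr)
\qquad(l\ge0,\ \alpha_i\in\Act\cup\{\varepsilon\},\ \varphi_i\in\Phi_j),
\]
taken up to logical equivalence. The case $l=0$ gives $\Phi_0\subseteq\Phi_1$, so by induction the sets increase. Their union is closed under negation, and hence under disjunction and diamonds. So it contains every formula.

\begin{lemma}\label{lem:test}
Suppose $A\simby B$. For each $\varphi\in\Phi_j$ there is a controller $K_\varphi$ such that $K_\varphi[r]\bis Y_j$ if $r\models\varphi$, and $K_\varphi[r]\bis N_j$ otherwise.
\end{lemma}
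\begin{proof}
For $j=0$ take the controller $Y_0$. For $\varphi\in\Phi_{j+1}$ as displayed above, let
\[
K=(\varepsilon/c).N_j+\sum_{i=1}^l(\alpha_i/c).K_{\varphi_i}.
\]
All initial transitions of $K[r]$ have label $c$. Up to bisimilarity, each leads to $Y_j$ or $N_j$, and at least one leads to $N_j$. If some $\dia{\alpha_i}\varphi_i$ holds in $r$, then one leads to $Y_j$. If none holds, then all lead to $N_j$. So $K[r]\bis N'_j$ if $r\models\varphi$, and $K[r]\bis Y'_j$ otherwise. Take for $K_\varphi$ the controller $K^*$ of Lemma~\ref{lem:swap}(1), applied to $Y'_j$ and $N'_j$.
\end{proof}

The controllers $K_\varphi$ depend on the simulation relation and may have quadratic size. The reduction never constructs them.

\begin{theorem}\label{thm:fine}
Let $\sim$ be a congruence different from $\bis$. There is a number $k$ such that, for all processes $A,B$ over $\Sigma$,
\begin{enumerate}
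\item $A\simby B$ implies $Y_k\sim N_k$, and
\item $Y_k\simby N_k$ implies $A\simby B$, and likewise for trace inclusion.
\end{enumerate}
In particular, if ${\sim}\subseteq{\simeq}$, then the simulation preorder over $\Sigma$ reduces to $\sim$ in linear time.
\end{theorem}
\begin{proof}
Choose $p\sim q$ that are not bisimilar, and a formula $\varphi\in\Phi_k$ that holds in $p$ and fails in $q$. This choice does not depend on $A$ and $B$. If $A\simby B$, then Lemma~\ref{lem:test} gives
\[
Y_k\bis K_\varphi[p]\sim K_\varphi[q]\bis N_k .
\]
Now suppose $A\not\simby B$. We have $Y_0\not\simby N_0$. If $Y_j\not\simby N_j$, then $Y'_j\not\simby N'_j$, and so $Y_{j+1}\not\simby N_{j+1}$ by Lemma~\ref{lem:swap}(2). The same induction applies to trace inclusion.
\end{proof}

\section{The remaining modal congruences are as hard as DFA-NEI}\label{sec:coarse}
For congruences that do not imply $\simeq$, some further condition is needed. For instance, bisimilarity up to a fixed depth is a congruence, and over a fixed alphabet it is decidable in linear time. We ask that whatever can be observed at the start can also be observed after an action.

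\begin{definition}
A congruence $\sim$ is \emph{modal} if there is a non-empty set $\mathcal F$ of formulas such that
\begin{itemize}
\item $p\sim q$ iff $p$ and $q$ satisfy the same formulas of $\mathcal F$,
\item $\mathcal F$ is closed under subformulas, and
\item $\varphi\in\mathcal F$ implies $\dia{a}\varphi\in\mathcal F$ for all $a\in\Act$.
\end{itemize}
It is \emph{cancellative} if $a.p+a.q\sim a.q$ implies $p+q\sim q$.
\end{definition}

Examples of modal congruences are trace, failures, readiness, failure trace, ready trace, simulation, ready simulation and nested simulation equivalence, and bisimilarity. See \cite{Glabbeek} for the logics and \cite{BFG,GV} for the congruence properties. We use modality only through the next lemma.

\begin{lemma}\label{lem:modal}
A modal congruence is cancellative and is not the universal relation.
\end{lemma}
\begin{proof}
The set $\mathcal F$ contains $\true$, and hence $\dia{c}\true$, so $c.\nil\not\sim\nil$. Let $a.p+a.q\sim a.q$. If $\dia{b}\varphi\in\mathcal F$ holds in $p$, then $\dia{a}\dia{b}\varphi$ holds in $a.q$, so $\dia{b}\varphi$ holds in $q$. Thus $p+q$ and $q$ agree on all formulas of $\mathcal F$ that start with a diamond. Every formula of $\mathcal F$ is a Boolean combination of these.
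\end{proof}

For Lemma~\ref{lem:critical}, Lemma~\ref{lem:union} and Theorem~\ref{thm:coarse}, fix a cancellative congruence $\sim$ that is not universal and is not contained in $\simeq$. We first find a conjunction that $\sim$ cannot observe. Write $\pair(X_0,X_1)=\bit0.X_0+\bit1.X_1$.

\begin{lemma}\label{lem:critical}
There are processes $U\not\sim V$ over $\{\bit0,\bit1,c\}$ such that $U+V\bis U$ and
\[
Z+c.\pair(U,U)\sim Z,
\]
where $Z=c.\pair(U,V)+c.\pair(V,U)+c.\pair(V,V)$.
\end{lemma}
\begin{proof}
Put $U_0=c.\nil$ and $V_0=\nil$, and define
\begin{align*}
V_{j+1}&=c.\pair(U_j,V_j)+c.\pair(V_j,U_j)+c.\pair(V_j,V_j),\\
U_{j+1}&=V_{j+1}+c.\pair(U_j,U_j).
\end{align*}
Let $\Psi_0=\{\true\}$, and let $\Psi_{j+1}$ consist of the formulas $\dia{\alpha}(\varphi\wedge\psi)$ with $\alpha\in\Act\cup\{\varepsilon\}$ and $\varphi,\psi\in\Psi_j$. Up to logical equivalence, these sets increase and contain all formulas without negation.

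For each $\chi\in\Psi_j$ there is a controller $J_\chi$ such that $J_\chi[r]\bis U_j$ if $r\models\chi$, and $J_\chi[r]\bis V_j$ otherwise. For $j=0$ take $U_0$. For $\chi=\dia{\alpha}(\varphi\wedge\psi)\in\Psi_{j+1}$ take
\[
J_\chi=V_{j+1}+(\alpha/c).\bigl((\varepsilon/\bit0).J_\varphi+(\varepsilon/\bit1).J_\psi\bigr).
\]
If $r\models\chi$, the second summand contributes $c.\pair(U_j,U_j)$. Whatever it contributes through a state that fails $\varphi\wedge\psi$ is already a summand of $V_{j+1}$.

There are $p\sim q$ with $p\not\simby q$, and some $\chi\in\Psi_k$ holds in $p$ and fails in $q$. Hence $U_k\sim V_k$. On the other hand $U_0\not\sim V_0$. Otherwise, for any process $X$, the controller $\sum_{X\step{b}X'}(c/b).X'$ would give $X\sim\nil$, and $\sim$ would be universal. So there is a $j$ with $U_j\not\sim V_j$ and $U_{j+1}\sim V_{j+1}$. Take $U=U_j$ and $V=V_j$.
\end{proof}

Put $E_0=U$ and $F_0=V$, and define $E_{l+1}=c.E_l+c.F_l$ and $F_{l+1}=c.F_l$. We have $E_l+F_l\bis E_l$. By cancellation, $E_{l+1}\sim F_{l+1}$ would thus imply $E_l\sim F_l$. Therefore
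\begin{equation}\label{eq:apart}
E_l\not\sim F_l\qquad\text{for all } l\ge0 .
\end{equation}

Let $W\subseteq\{\bit0,\bit1\}^*$ be given by a complete DFA. Let $D(W)$ be that DFA, viewed as a process, with a $c$-transition to $E_1$ from each accepting state and a $c$-transition to $F_1$ from each other state. Up to bisimilarity, $D(W)$ depends only on $W$.

\begin{lemma}\label{lem:union}
Let $W_0,W_1$ be regular, and put $X=c.D(W_0)+c.D(W_1)+c.D(\emptyset)$. Then $X+c.D(W_0\cup W_1)\sim X$.
\end{lemma}
\begin{proof}
Let $K$ be the product of DFAs for $W_0$ and $W_1$, with labels $\varepsilon/\bit0$ and $\varepsilon/\bit1$. Give the state reached by a word $u$ an additional $\varepsilon/c$-transition to
\[
(\varepsilon/c).V+\sum_{i\in\{\bit0,\bit1\}:\ u\in W_i}(i/c).I .
\]
Let $X_0,X_1\in\{U,V\}$. On the argument $\pair(X_0,X_1)$, the displayed controller yields $c.V+\sum_{i:\,u\in W_i}c.X_i$. Up to bisimilarity, this is $E_1$ if $u\in W_i$ for some $i$ with $X_i=U$, and it is $F_1$ otherwise. Hence
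\[
K[\pair(X_0,X_1)]\bis D\Bigl(\bigcup_{i:\,X_i=U}W_i\Bigr).
\]
Now apply the controller $(c/c).K$ to the equivalence of Lemma~\ref{lem:critical}.
\end{proof}

\begin{theorem}\label{thm:coarse}
If the congruence $\sim$ is cancellative, not universal and not contained in $\simeq$, then the complement of \NEI{} reduces to $\sim$ in linear time.
\end{theorem}
\begin{proof}
Let $W_1,\dots,W_k$ be the complements of the languages of the given DFAs. In linear time we construct
\[
G=c.D(\emptyset)+\sum_{i=1}^k c.D(W_i),\qquad H=G+c.D(\{\bit0,\bit1\}^*).
\]
We show that $G\sim H$ iff $W_1\cup\dots\cup W_k=\{\bit0,\bit1\}^*$.

Call a regular language $W$ \emph{absorbed} if $G+c.D(W)\sim G$. Every $W_i$ is absorbed. If $W$ and $W'$ are absorbed, then by Lemma~\ref{lem:union}
\begin{align*}
G+c.D(W\cup W')&\sim G+c.D(W)+c.D(W')+c.D(W\cup W')\\
&\sim G+c.D(W)+c.D(W')\ \sim\ G .
\end{align*}
So $W_1\cup\dots\cup W_k$ is absorbed. If it contains all words, then $H\sim G$.

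Conversely, let $u$ be in no $W_i$, and write $cuc=b_1\cdots b_l$. Every path from $G$ with this label ends in $F_1$. Every such path from $H$ ends in $E_1$ or $F_1$, and one ends in $E_1$. Define $K_0=I$ and, for $i<l$,
\[
K_{i+1}=(\varepsilon/c).F_{i+1}+(b_{l-i}/c).K_i .
\]
Suppose that all paths from $r$ labelled by the last $i$ letters of $cuc$ end in $E_1$ or $F_1$. By induction on $i$, we have $K_i[r]\bis E_{i+1}$ if one of them ends in $E_1$, and $K_i[r]\bis F_{i+1}$ otherwise. Thus $K_l[H]\bis E_{l+1}$ and $K_l[G]\bis F_{l+1}$. By \eqref{eq:apart}, $H\not\sim G$.
\end{proof}

We can now combine the two reductions with the two lower bounds.

\begin{theorem}\label{thm:main}
Let $\sim$ be a congruence different from bisimilarity, and let $\epsilon>0$. Consider the problem of deciding $p\sim q$ for processes over $\{\bit0,\bit1,c\}$ of total size $n$.
\begin{enumerate}
\item If ${\sim}\subseteq{\simeq}$, then no deterministic word RAM solves it in time $O(n^{2-\epsilon})$.
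\item If ${\sim}\not\subseteq{\simeq}$ and $\sim$ is modal, or merely cancellative and not universal, then it is PSPACE-hard, and no deterministic word RAM solves it in time $O(n^{3/2-\epsilon})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\epsilon<1/2$. Part (1) follows from Theorems~\ref{thm:sim} and~\ref{thm:fine} with $\Sigma=\{\bit0,\bit1\}$. Part (2) follows from Lemma~\ref{lem:modal}, Theorems~\ref{thm:nei} and~\ref{thm:coarse}, and the PSPACE-completeness of \NEI{}.
\end{proof}

Together with the $O(n\log n)$ algorithm for bisimilarity \cite{PT}, this gives the characterisation in the title.

\begin{corollary}
Let $0<\epsilon<1/2$. Bisimilarity is the only modal congruence that a deterministic word RAM can decide over $\{\bit0,\bit1,c\}$ in time $O(n^{3/2-\epsilon})$. If $\mathrm{P}\ne\mathrm{PSPACE}$, the same holds for time $O(n^{2-\epsilon})$.
\end{corollary}

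Passing to a preorder does not help.

\begin{corollary}
Let $\le$ be a precongruence different from bisimilarity. Then its kernel ${\le}\cap{\ge}$ is different from bisimilarity as well. If the kernel satisfies the condition in part (1) or (2) of Theorem~\ref{thm:main}, then the time lower bound of that part holds for $\le$.
\end{corollary}
\begin{proof}
Take $p\le q$ that are not bisimilar, and a formula $\varphi$ that holds in $p$ and fails in $q$. Choose $k$ with $\varphi,\neg\varphi\in\Phi_k$, and let $A=\nil$ and $B=\bit0.\nil$. Lemma~\ref{lem:test}, applied to both formulas, gives $Y_k\le N_k$ and $N_k\le Y_k$.

These two processes are not bisimilar. This is clear for $Y_0$ and $N_0$. If $Y_j$ and $N_j$ are not bisimilar, then neither are $Y'_j$ and $N'_j$. Then neither are $Y_{j+1}$ and $N_{j+1}$, since the word $\bit0c$ leads from $N_{j+1}$ to $Y'_j$, but from $Y_{j+1}$ only to $N'_j$. Finally, two tests of $\le$ decide the kernel.
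\end{proof}

Three questions remain open. First, our bounds concern deterministic algorithms only. Second, the exponent $3/2$ comes from Lemma~\ref{lem:space} alone, and a random-access version of the square-root space simulation in \cite{Williams} would raise it to $2$. Third, we have no unconditional bound for congruences that are neither cancellative nor contained in $\simeq$. If such a congruence implies trace equivalence, then Theorem~\ref{thm:fine} still reduces simulation of deterministic processes to it in linear time, because simulation and trace inclusion coincide on these. By \cite{GM}, it is then at least as hard as the intersection problem for two DFAs.

\end{document}
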